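# One Polynomial Suffices: Short Proofs of Monotone Sharpness and Convergence in Scalar Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

At the edge of stability, the loss and the sharpness both oscillate under gradient descent (GD). Kreisler, Nacson, Soudry and Carmon (2023) proved that, in scalar linear networks of any depth, the sharpness of the gradient flow solution (GFS) nevertheless never increases on an explicit invariant set. They also gave conditions under which GD converges just below the stability threshold. We give short, self-contained proofs of both theorems. The starting point is that a single univariate polynomial describes a gradient flow trajectory, its GFS sharpness, and the exact effect of a GD step on the network output. One inequality for this polynomial gives both monotonicity and invariance, and one estimate of its secant slopes gives convergence. No constant is weakened, and one hypothesis of the convergence theorem turns out to be unnecessary.

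## 1 Introduction

Classical guarantees for gradient descent (GD) with step size $\eta$ require the sharpness, that is, the top eigenvalue of the loss Hessian, to stay below $2/\eta$. Neural network training often violates this requirement. Cohen et al. (2021) observed that the sharpness climbs to $2/\eta$ and then hovers there while the loss oscillates, a regime known as the *edge of stability* (EoS).

Kreisler et al. (2023) found a monotone quantity in this regime. For a loss $\mathcal L:\mathbb R^D\to\mathbb R$, write the GD iteration as
$$w^{(t+1)}=g_\eta(w^{(t)}),\qquad g_\eta(w)=w-\eta\nabla\mathcal L(w).$$
The *gradient flow solution* $S_{\rm GF}(w)$ is the point to which the gradient flow (GF) $\dot w=-\nabla\mathcal L(w)$ converges from $w$.

**Definition 1.1 (GFS sharpness; Kreisler et al., 2023).** Set $\phi(w)=\lambda_{\max}\big(\nabla^2\mathcal L(S_{\rm GF}(w))\big)$.

Their main theorem says that, for scalar networks, GD preserves an explicit set of weights and never increases $\phi$ on it. A companion theorem gives linear convergence near the EoS. The first proof uses majorization theory and treats three functions separately. The second adds an auxiliary dynamical system and ten further lemmas. This raises a question:

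> *Is there one elementary mechanism behind monotonicity, invariance and convergence?*

We show that there is. It is carried by the polynomial $P_w(s)=\prod_i(w_i^2+s)$.

**Why does one polynomial suffice?** GF adds the same number to every $w_i^2$, so it only translates the graph of $P_w$. The GFS sharpness is the slope of this graph at height 1. The main observation is that the same graph also describes GD exactly. If $p$ and $p^+$ are the products of the weights before and after a step, then
$$p\,p^+=P_w\big(\eta p(1-p)\big).$$
On the invariant set, a GD step makes the graph flatter. A flatter graph has a smaller slope at height 1, which gives monotonicity. It also moves $p$ less, which gives invariance.

Our **contributions** are as follows.

1. We prove the monotonicity and invariance theorem as originally stated (Theorem 3.2), using only elementary calculus and the AM–GM inequality.
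2. We prove the convergence theorem (Theorem 3.3) from a single lemma about one GD step. The original constants are retained, and membership in the invariant set is no longer assumed.

## 2 Related Work

**Results for general objectives.** Arora et al. (2022) and Damian et al. (2023) explain sharpness reduction at the EoS through approximate dynamics. MacDonald et al. (2025) and MacDonald and Vidal (2026) obtain normal forms and convergence theorems near flat minima of least squares problems. These approximate or local descriptions complement the exact statement considered here, which also covers points of large loss.

**Results for product models.** At depth two, large-step GD is analyzed in detail by Wang et al. (2022), Beneventano and Woodworth (2025), and Liang and Montúfar (2025). Zhu et al. (2023) treat a two-dimensional slice of the depth-four scalar network. Hofmann (2026) studies balanced deep chains and two-factor models, among others. Ghosh et al. (2025) adapt the technique of Kreisler et al. to deep matrix factorization. We know of no proof of the two theorems at general depth other than the original one.

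**Comparison with the original proof.** Besides the definitions and statements, we take several ideas from Kreisler et al. (2023), and we reprove everything we use:

- GD shrinks the sorted gaps between squared weights, and only the two smallest can trade places (their Lemma 3.10). Our Lemma 3.4 condenses their argument.
- Signs are preserved, by a continuity argument (their Lemma 3.11).
- Two GF trajectories should be compared at points of equal product.
- Near the EoS the error alternates in sign, and the one-step decreases of $\phi$ can be summed (their Lemmas 3.12 and 3.13).

The simplification comes from identity (5) below. In the first theorem, it allows one inequality (Lemma 3.5) to replace the passage to log-majorization, the three log-Schur-convexity proofs, the criteria imported from Marshall et al. (2011), and the two-case verification of invariance. We prove that inequality directly by the classical single-crossing argument (see Karlin and Novikoff, 1963).

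In the second theorem, the identity expresses the error multiplier through a secant slope. This removes the "GFS-preserving" dynamics, its two-step analysis by symmetric polynomials, its comparison with GD, and the separate argument for convergence of the iterates.

## 3 Analysis of Scalar Linear Networks

### 3.1 Preliminaries

**Notation.** Fix a depth $D\ge2$ and a step size $\eta>0$. The loss is
$$\mathcal L(w)=\tfrac12\big(\pi(w)-1\big)^2,\qquad \pi(w)=\prod_{i=1}^D w_i .\tag{1}$$
We abbreviate $w^+=g_\eta(w)$ and $\bar w=S_{\rm GF}(w)$. For an interval $I$, let
$$E_I(w)=\{v:\ \bar v=\bar w,\ \pi(v)\in I\}.$$
The word "between" includes the endpoints, in either order.

**Definition 3.1 (Positive invariant set; Kreisler et al., 2023).** The set $\mathbb S^D_\eta$ consists of those $w\in\mathbb R^D$ that satisfy the following for some $B>1$:

1. $\pi(w)\in(0,B)$.
2. $\pi(v^+)\in(0,B)$ for every $v\in E_{(0,B)}(w)$.
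3. $\phi(w)\le2\sqrt2/\eta$.

For $\pi(w)>0$, define
$$P_w(s)=\prod_{i=1}^D(w_i^2+s),\qquad J_w=\big(-\min_i w_i^2,\ \infty\big),\qquad \tau(w)=\eta\,\pi(w)\big(1-\pi(w)\big).$$
The polynomial $P_w$ is an increasing convex bijection from $J_w$ onto $(0,\infty)$.

**Gradient flow.** Since $\partial_i\mathcal L=\pi(\pi-1)/w_i$, GF satisfies $\frac{d}{dt}w_i^2=2\pi(1-\pi)$ for every $i$. This is the familiar conservation law (Arora et al., 2018; Du et al., 2018). Starting from $\pi(w)>0$, the squared weights at time $t$ are therefore $w_i^2+s(t)$, where
$$\dot s=2\sqrt{P_w(s)}\,\big(1-\sqrt{P_w(s)}\big),\qquad s(0)=0.$$
The solution moves monotonically to the unique root of $P_w=1$ in $J_w$, so no weight changes sign. Hence
$$E_{(0,\infty)}(w)=\Big\{\big(\operatorname{sign}(w_i)\sqrt{w_i^2+s}\,\big)_{i=1}^D:\ s\in J_w\Big\}.\tag{2}$$
We call this set the *GF curve* of $w$. Along it, $\pi=\sqrt{P_w(s)}$ increases from $0$ to $\infty$. At $\bar w$ the product is 1 and the Hessian is $\nabla\pi\,\nabla\pi^\top$, so
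$$\phi(w)=\sum_{i=1}^D\bar w_i^{-2}=P_{\bar w}'(0).\tag{3}$$

**Gradient descent.** With $\tau=\tau(w)$, a step is $w_i^+=w_i+\tau/w_i$. Squaring gives
$$(w_i^+)^2=w_i^2+2\tau+\tau^2/w_i^2.\tag{4}$$
Multiplying the equations $w_iw_i^+=w_i^2+\tau$ over $i$ gives
$$\pi(w)\,\pi(w^+)=P_w\big(\tau(w)\big).\tag{5}$$

### 3.2 Main Results

The two theorems carry the same numbers as in Kreisler et al. (2023).

**Theorem 3.2.** *If $w^{(0)}\in\mathbb S^D_\eta$, then for every $t\ge0$:*

1. $w^{(t)}\in\mathbb S^D_\eta$.
2. $\phi(w^{(t+1)})\le\phi(w^{(t)})$.

**Theorem 3.3.** *Let $\delta\in(0,0.4]$. Suppose that some iterate $w^{(t)}$ has $\phi(w^{(t)})=(2-\delta)/\eta$ and $\mathcal L(w^{(t)})\le\delta^2/200$. Then:*

1. $\phi(w^{(t+k)})\ge(2-1.08\,\delta)/\eta\ge\frac2\eta(1-\delta)$ *for every* $k\ge0$.
2. $\mathcal L(w^{(t+k)})\le2(1-\delta)^{2k}\mathcal L(w^{(t)})$ *for every* $k\ge0$.
3. *The iterates converge.*

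The original Theorem 3.3 also assumes $w^{(t)}\in\mathbb S^D_\eta$. Its first item reuses the letter $t$, and is proved there, as here, from the given iterate onward. If $w^{(0)}\in\mathbb S_\eta^D$, Theorem 3.2 extends that bound to all earlier iterates. Without such an assumption the extension is false (Appendix B.2).

### 3.3 Toward the Proof of Theorem 3.2

The *gaps* of $w$ are the $D-1$ consecutive differences of the numbers $w_1^2,\dots,w_D^2$ after sorting them in increasing order. By (2), gaps are constant along a GF curve. We call $w$ *admissible* if
$$\pi(w)>0,\qquad \tau(w)\in J_w,\qquad \eta\,\phi(w)\le2\sqrt2 .$$
By (5), an admissible $w$ has $\pi(w^+)>0$. The first lemma says that a step from such a point shrinks every gap (proof in Appendix A.1).

**Lemma 3.4.** *If $w$ is admissible, then each gap of $w^+$ is at most the corresponding gap of $w$.*

The second says that smaller gaps give a flatter polynomial (proof in Appendix A.2).

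**Lemma 3.5.** *Suppose that $\pi(u)=\pi(v)>0$ and that each gap of $u$ is at most the corresponding gap of $v$. Then, for every $s\in J_v$, the value $P_u(s)$ lies between $P_v(0)$ and $P_v(s)$.*

For admissible $w$, apply the two lemmas with $u=S_{\rm GF}(w^+)$ and $v=S_{\rm GF}(w)$. Then $P_u(0)=P_v(0)$ and $P_u(s)\le P_v(s)$ for $s>0$, so $P_u'(0)\le P_v'(0)$. By (3),
$$\phi(w^+)\le\phi(w)\qquad\text{for every admissible }w.\tag{6}$$
Invariance will follow from the same inequality at $s=\tau(v)$.

### 3.4 Proof of Theorem 3.2

Let $w\in\mathbb S^D_\eta$ with constant $B$. By induction, it is enough to show that $\phi(w^+)\le\phi(w)$ and that $w^+\in\mathbb S^D_\eta$ with the same $B$.

By (5) and condition 2, none of the continuous functions $v\mapsto v_i^2+\tau(v)$ vanishes on the arc $E_{(0,B)}(w)$. All of them are positive at its point $\bar w$, where $\tau=0$. Hence they are positive on the whole arc, that is,
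$$\tau(v)\in J_v\qquad\text{for every }v\in E_{(0,B)}(w).\tag{7}$$
In particular $w$ is admissible, and (6) gives $\phi(w^+)\le\phi(w)$. Thus $w^+$ satisfies condition 3. It satisfies condition 1 by condition 2 applied to $v=w$.

For condition 2, take $u\in E_{(0,B)}(w^+)$, and let $v\in E_{(0,B)}(w)$ be the point with $\pi(v)=\pi(u)$. These points have the gaps of $w^+$ and $w$, respectively. By Lemma 3.4 and (7), we may apply Lemma 3.5 at $s=\tau(u)=\tau(v)$. Dividing its conclusion by $\pi(v)$ and using (5), we find that
$$\pi(u^+)\ \text{ lies between }\ \pi(v)\ \text{ and }\ \pi(v^+).$$
Both endpoints belong to $(0,B)$, so $\pi(u^+)$ does too. $\qquad\blacksquare$

### 3.5 Proof of Theorem 3.3

Write $e=\pi(w)-1$ for the error and $c=\eta\phi(w)$ for the normalized GFS sharpness. Let $e^+$ and $c^+$ be their values at $w^+$. We need the following description of one step (proof in Appendix A.3).

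**Lemma 3.6.** *Let $\delta\in(0,0.4]$, $0<|e|\le\delta/10$ and $2-2\delta\le c\le2-\delta$. Then $e^+=-\rho e$, where*
$$0<\rho\le1\qquad\text{and}\qquad \rho\le1-\delta+1.6\,(2-\delta)\max\{e,0\}.\tag{8}$$
*Moreover,*
$$\|w^+-w\|^2\le2\eta e^2\qquad\text{and}\qquad 0\le\frac1{c^+}-\frac1c\le2e^2.\tag{9}$$

*Proof of Theorem 3.3.* Shift time so that $t=0$, and let $e_k,c_k,\rho_k$ refer to $w^{(k)}$. Put $r=1-\delta\ge0.6$. Then $c_0=2-\delta$, $1-r^2=\delta c_0$ and $|e_0|\le\delta/10$. If $e_0=0$ the iterates are constant, so assume $e_0\ne0$.

We show by induction that $w^{(k)}$ satisfies the hypotheses of Lemma 3.6, and that
$$c_k\ge2-1.08\,\delta,\qquad e_k^2\le2r^{2k}e_0^2.\tag{10}$$
This is clear for $k=0$. Suppose it holds at all indices below $k$. The lemma gives $0<|e_k|\le|e_0|$ and $c_k\le c_0$, and shows that $e_0,\dots,e_k$ alternate in sign. Only (10) remains to be checked.

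*Sharpness.* Summing (9) gives
$$\frac1{c_k}-\frac1{c_0}\le2\sum_{j<k}e_j^2\le\frac{4e_0^2}{1-r^2}\le\frac{\delta}{25c_0}.$$
Multiplying by $c_0c_k$ yields $c_0-c_k\le c_k\delta/25\le0.08\,\delta$.

*Error.* Let $V_j=r^j/|e_j|$, so that $V_{j+1}=V_j\,r/\rho_j$ for $j<k$. If $e_j<0$, then (8) gives $V_{j+1}\ge V_j$. If $e_j>0$, then (8) and $1/(1+x)\ge1-x$ give
$$V_{j+1}\ge V_j\big(1-1.6\,c_0e_j/r\big)=V_j-1.6\,c_0r^{j-1}.$$
The second case occurs only at every other index. Since $V_0\ge10/\delta$,
$$V_k\ \ge\ V_0-\frac{1.6\,c_0}{r(1-r^2)}\ =\ V_0-\frac{1.6}{r\delta}\ \ge\ \frac{11}{15}V_0\ \ge\ \frac{V_0}{\sqrt2}.$$

This completes the induction, and (10) gives items 1 and 2. By (9) and (10), the step lengths are bounded by a geometric sequence with ratio $r<1$, which gives item 3. $\qquad\blacksquare$

## 4 Discussion

In a scalar network, the GFS sharpness is a tangent slope of $P_w$, and the effect of a GD step on the product is governed by a secant slope. Shrinking the gaps reduces both slopes, so monotonicity and invariance come from the same inequality. The constant $2\sqrt2$ enters through one use of AM–GM in Lemma 3.4, and it cannot be increased (Appendix B.1).

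The argument depends on the layers commuting, which is what produces (5). We do not address whether a useful analogue exists for matrix-valued layers.

## Appendix A. Proofs of Lemmas 3.4, 3.5 and 3.6

### A.1 Proof of Lemma 3.4

Write $p=\pi(w)$, $\tau=\tau(w)$, $x_i=w_i^2$, $y_i=(w_i^+)^2$ and $z_i=\bar w_i^2$. Label the coordinates so that $x_1\le\dots\le x_D$; then $z$ is sorted too. By (4), for $i<j$,
$$y_j-y_i=(1-\gamma_{ij})(x_j-x_i),\qquad \gamma_{ij}=\frac{\tau^2}{x_ix_j}\ge0.$$
If $p\ge1$, then $-x_1<\tau\le0$, so $\gamma_{ij}\le1$. If $p<1$, then $x_k\le z_k$ for all $k$. Also, (3) and AM–GM give
$$\phi(w)\ge\frac1{z_i}+\frac{j-1}{z_j}\ge2\sqrt{\frac{j-1}{z_iz_j}}.$$
Since $\prod_kz_k=1$, in this case
$$\gamma_{ij}=\eta^2(1-p)^2\prod_{k\ne i,j}x_k\le\frac{\eta^2}{z_iz_j}\le\frac{\eta^2\phi(w)^2}{4(j-1)}\le\frac2{j-1}.$$
In both cases, therefore,
$$|y_2-y_1|\le x_2-x_1,\qquad\quad 0\le y_j-y_i\le x_j-x_i\quad(i<j,\ j\ge3).$$
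So $y$ is sorted after at most an exchange of $y_1$ and $y_2$, and its first gap is $|y_2-y_1|$. The exchange raises the second entry, so it can only reduce the second gap, and it leaves the later gaps unchanged. $\qquad\blacksquare$

### A.2 Proof of Lemma 3.5

Let $\alpha_1\le\dots\le\alpha_D$ and $\beta_1\le\dots\le\beta_D$ be the sorted squared weights of $u$ and $v$. By hypothesis, $\alpha_i-\beta_i$ is non-increasing in $i$. As the products are equal, $\alpha_1\ge\beta_1$, and hence $J_v\subseteq J_u$.

Let $k$ be the last index with $\alpha_k\ge\beta_k$, and put $\theta=\alpha_k$. Then $\beta_i\le\alpha_i\le\theta$ for $i\le k$, and $\theta\le\alpha_i<\beta_i$ for $i>k$. So every $\alpha_i$ lies between $\beta_i$ and $\theta$.

The case $s=0$ is trivial. For nonzero $s\in J_v$ and $y\ge\beta_1$, consider
$$f(y)=s\Big(\log(y+s)-\frac{\theta}{\theta+s}\log y\Big),\qquad f'(y)=\frac{s^2(y-\theta)}{y(y+s)(\theta+s)}.$$
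Moving $y$ toward $\theta$ decreases $f$, so $f(\alpha_i)\le f(\beta_i)$ for all $i$. When we sum over $i$, the $\log y$ terms cancel because the products are equal. This gives the second inequality in
$$s\log P_v(0)\ \le\ s\log P_u(s)\ \le\ s\log P_v(s).$$
The first holds because $P_v(0)=P_u(0)$ and $P_u$ increases on $J_u$. $\qquad\blacksquare$

### A.3 Proof of Lemma 3.6

Write $p=1+e$, $\tau=\tau(w)=-\eta pe$, $z_i=\bar w_i^2$ and $P=P_{\bar w}$. Let $s$ be the number with $w_i^2=z_i+s$ for all $i$, and let $I$ be the segment joining $0$ to $s$. Then $P(0)=1$, $P(s)=p^2$ and $\eta P'(0)=c$. The hypotheses give
$$cp^2\ge1.2\cdot0.96^2>1,\qquad cp^3\le2\big(1-\tfrac\delta2\big)\big(1+\tfrac\delta{10}\big)^3\le2\exp\big(-\tfrac\delta5\big)\le2.$$
On $J_{\bar w}$, the derivative $P'$ increases, while $P'(\xi)/P(\xi)=\sum_i1/(z_i+\xi)$ decreases. Hence, for $\xi\in I$,
$$\eta P'(\xi)\ \text{ lies between }\ c\ \text{ and }\ cP(\xi).\tag{11}$$
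In particular, it lies between $c$ and $cp^2$, so $1<\eta P'\le2$ on $I$.

*The point $s+\tau$ belongs to $I$.* The mean value theorem gives $e(1+p)=P(s)-P(0)=sP'(\xi)$ for some $\xi\in I$. Thus
$$0<-\frac\tau s=\frac{p\,\eta P'(\xi)}{1+p}\le\frac{\max\{cp,\,cp^3\}}{1+p}\le\frac{2\min\{p,1\}}{1+p}\le1.$$
So $s+\tau\in I$. In particular $\tau\in J_w$, so $w$ is admissible and (6) gives $c^+\le c$.

*Proof of (8).* Let $m\in(1,2]$ be the average of $\eta P'$ on the segment joining $s$ to $s+\tau$. By (5),
$$p\,(e^+-e)=P(s+\tau)-P(s)=\tau m/\eta=-pem .$$
So $e^+=-\rho e$ with $\rho=m-1\in(0,1]$. If $e<0$, then (11) gives $m\le c\le2-\delta$. If $e>0$, then $P(s+\tau)=p(1+e^+)\le p$. In that case (11), the convexity of $P$ and $e\le0.04$ give
$$m\le c\,\frac{P(s)+P(s+\tau)}2\le c\,\frac{p^2+p}2=c\Big(1+\frac{3e+e^2}2\Big)\le(2-\delta)(1+1.6\,e).$$

*Proof of (9).* First,
$$\|w^+-w\|^2=\sum_i\frac{\tau^2}{w_i^2}=\eta^2e^2P'(s)\le2\eta e^2.$$
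By (2) and (4), the squared weights of $S_{\rm GF}(w^+)$ are $z_i^+=z_i+\tau^2/w_i^2+\sigma$, with $\sigma$ independent of $i$. Since $\prod_iz_i^+=\prod_iz_i$, we have $\sigma\le0$.

On the positive orthant, the function $H(z)=\big(\sum_i1/z_i\big)^{-1}$ has partial derivatives $(H/z_i)^2\in(0,1]$. Therefore, by (3),
$$\frac1{\phi(w^+)}=H(z^+)\le H(z)+\sum_i\frac{\tau^2}{w_i^2}\le\frac1{\phi(w)}+2\eta e^2.$$
Dividing by $\eta$ finishes the proof. $\qquad\blacksquare$

## Appendix B. Discussion of the Hypotheses

The two examples below are not used in the proofs. In both, $D=2$. Write $p=\pi(w)>0$, $b=|w_1^2-w_2^2|$ and $\kappa=\eta(1-p)$. Then $w^+=(w_1+\kappa w_2,\ w_2+\kappa w_1)$, and
$$\phi(w)=\sqrt{4+b^2},\qquad b^+=|1-\kappa^2|\,b,\qquad p^+=p(1+\kappa^2)+\kappa\sqrt{4p^2+b^2}.\tag{12}$$

### B.1 The Constant $2\sqrt2$ Is Optimal

Let $\eta\in(\sqrt2,3/2]$. For $b=0$ we have $p^+=p(1+\kappa)^2$. This is at most $125/81<1.6$ for $p\in[0,1]$, and it lies in $(0,1.6)$ for $p\in[1,1.6]$. For every $b$, we also have $p^+\ge p$ when $p\in(0,1]$.

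By compactness, conditions 1 and 2 of Definition 3.1 therefore hold with $B=1.6$ whenever $b$ is small and $p\in(0,1.6)$. If $b>0$ and $p$ is small, then $\kappa^2>2$, so (12) gives $\phi(w^+)>\phi(w)$. Meanwhile $\eta\phi(w)=\eta\sqrt{4+b^2}$ can be made arbitrarily close to $2\sqrt2$.

### B.2 Iterates Before Time $t$ in Theorem 3.3

Let $a=\sqrt{12/5}$. For large $A$, take
$$w^{(0)}=\tfrac57\big(A+a/A,\ aA+1/A\big),\qquad \eta=\frac{a}{\pi(w^{(0)})-1}.$$
Then $\kappa=-a$, and $w^{(1)}=-(A,1/A)$ has zero loss. As $A\to\infty$ we have $\eta A^2\to1.96$, so (12) gives $\eta\phi(w^{(1)})\to1.96$ and $\eta\phi(w^{(0)})\to1.4$.

On the GF curve of $w^{(1)}$, the map $p\mapsto p^+$ converges to $1.96-0.96p$ uniformly on $(0,2)$. Hence $w^{(1)}\in\mathbb S^2_\eta$ with $B=2$ for large $A$. All the original hypotheses thus hold at $t=1$, with $\delta\to0.04$, yet $\phi(w^{(0)})<\frac2\eta(1-\delta)$.
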